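# How many closed connected subgraphs does a gene have? Genealogy and the cost of testing de Bruijn subgraphs under the infinite-sites model

Claude

*Autonomous unpublished manuscript*

## Abstract

CALDERA tests a phenotype against every closed connected subgraph (CCS) of the de Bruijn graph of $n$ bacterial genomes. The number of CCSs can be exponential, but real graphs are produced by mutations on a genealogy. We ask how many CCSs this process creates. We work in the infinite-sites model with long $k$-mers and no recombination. For a gene spanning a fixed number of $k$-mer lengths and any genealogy of bounded height, we bound the expected logarithm of the count above and below by explicit sums over the tree. The bounds match in four basic cases. The order is $(\log\log n)^2$ for Kingman's coalescent, $n^{(2-a)^2}$ for the Beta$(2-a,a)$ coalescent with $1<a<2$, $\sqrt n$ for a star, and $n$ for a star of pairs. With Fisher's exact test and balanced phenotypes, Tarone's correction obeys the same bounds. On a star, one neutral gene therefore raises the smallest detectable effect of an unrelated variant to order $n^{-1/4}$, although a better threshold detects effects much larger than $n^{-1/2}\log n$. On a star of pairs, sufficiently small constant effects are missed by any common threshold that avoids false discoveries. Under Kingman's coalescent, the logarithm of the count is polylogarithmic in the sample size and the sequence length.

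## 1 Introduction

Bacterial genome-wide association studies (GWAS) commonly describe each genome by its $k$-mers. A polymorphic gene spreads its signal over many of them. To recover this signal, Roux de Bézieux et al. [2021] introduced CALDERA, which builds one covariate from each closed connected subgraph (CCS) of the de Bruijn graph (DBG). It controls the family-wise error rate (FWER) with the correction of Tarone [1990]. Its running time and its power both depend on how many CCSs there are.

The worst case says little about this number, because the genomes are related. The genealogy determines which sets of samples share a $k$-mer, and also which of these sets are adjacent in the graph. Which features of the genealogy create CCSs? Can they accumulate so fast that the correction cancels the benefit of sequencing more genomes?

Earlier work on CCSs concerns their enumeration [Sese et al., 2014, Haraguchi and Nagamochi, 2019, Roux de Bézieux et al., 2021]. Lhote et al. [2005] count closed itemsets in random databases, without a graph or a genealogy. Blanca et al. [2022] study the mutated $k$-mers of one sequence, and Durden and Sullivant [2019] study $k$-mer distances under the coalescent. The number of mutations is also well understood [Watterson, 1975, Berestycki et al., 2008], but we will see that it does not determine the number of CCSs. We know of no earlier estimate of the latter under an evolutionary model.

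**Contributions.** In an infinite-sites model without recombination, we bound the number of CCSs of a gene, and Tarone's factor, for every genealogy of bounded height (Theorem 1). We obtain the exact order of the logarithm for four families of genealogies (Theorem 2), and a bound for arbitrarily long sequences under Kingman's coalescent (Theorem 3). We then derive the effect on power (Theorem 4). Finally, we give one genealogy on which a better threshold repairs most of the loss, and one on which no common threshold can (Theorem 5).

**Notation and goal.** Each vertex $v$ of a graph $\mathcal G$ has a *pattern* $\mathcal I(v)\subseteq\{1,\dots,n\}$, the set of samples containing it. For a vertex set $\mathcal S$, let $\mathcal I(\mathcal S)=\bigcup_{v\in\mathcal S}\mathcal I(v)$. A nonempty connected set $\mathcal S$ is a CCS if every outside neighbour of $\mathcal S$ contains a sample not in $\mathcal I(\mathcal S)$. Every connected set extends to a CCS with the same pattern. Our goal is to estimate the size of the set $\mathcal C$ of CCSs. The letters $c,C$ denote positive constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

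## 2 Background on genealogies and testability

### 2.1 The de Bruijn graph of a gene

A *genealogy* $T$ is a rooted tree whose leaves are the samples and whose internal nodes have at least two children. The length $\ell_e>0$ of a branch is its expected number of mutations per $k$-mer. A *lineage* is a path from the root to a leaf, and the *height* is the greatest length of a lineage.

We measure positions in units of $k$. A gene has length $\lambda+1$, with $\lambda\ge2$, so its $k$-mers have positions in $[0,\lambda]$. A substitution changes the $k$-mers in an interval of length one.

**Definition 1.** *Mutations form a Poisson process of unit intensity on $T\times(-1,\lambda)$. A mutation $(x,s)$ is carried by the leaves below $x$. It starts at $s$, ends at $s+1$, and is active in between. Starts and ends cut $[0,\lambda]$ into open cells. In each cell, the samples are divided into classes according to the active mutations they carry. The graph $\mathcal G$ has one vertex for each class of each cell, with that class as its pattern. Vertices in consecutive cells are adjacent when their patterns intersect.*

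This is the infinite-sites model of Kimura [1969], viewed through $k$-mers. It describes the usual DBG when $k$ is large.

**Lemma 1.** *Fix $T$ and $\lambda$. Evolve a uniform DNA sequence of length $\lfloor(\lambda+1)k\rfloor$ along $T$, with Jukes–Cantor substitutions at rate $1/k$ per site. As $k\to\infty$, the multiset of CCS patterns of the single-strand DBG of the leaves converges in law to that of $\mathcal G$.*

We consider four families of genealogies, each with a fixed $\theta>0$.

- **Kingman:** the coalescent of Kingman [1982], with lengths multiplied by $\theta$.
- **Beta:** the Beta$(2-a,a)$ coalescent with $1<a<2$ [Pitman, 1999, Berestycki et al., 2008], scaled in the same way. Such genealogies have been fitted to tuberculosis outbreaks [Menardo et al., 2021].
- **Star:** $n$ leaves attached to the root by branches of length $\theta$. The power simulation of Roux de Bézieux et al. [2021] generates its ten versions of a gene on a tree of this shape.
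- **Pairs:** the root has $n/2$ children, each with two leaves, and all branches have length $\theta$.

### 2.2 Tarone's factor

Let $p(\mathcal S)$ be the p-value of Fisher's exact test between $\mathcal I(\mathcal S)$ and a binary phenotype, taken as twice the smaller tail and capped at one. Let $p^\star(\mathcal S)$ be its smallest possible value given the margins. For a level $\alpha\in(0,1)$, Tarone's factor is
$$k_0=\min\big\{\kappa\in\mathbb N_{\ge1}:\ |\{\mathcal S\in\mathcal C:p^\star(\mathcal S)\le\alpha/\kappa\}|\le\kappa\big\}.$$
When run to completion, CALDERA reports the CCSs with $p(\mathcal S)\le\alpha/k_0$. Always $k_0\le|\mathcal C|$. We call a phenotype *balanced* if each class has at least $n/3$ samples.

## 3 Counting the CCSs of a gene

### 3.1 Bounds for an arbitrary genealogy

For an internal node $u$, let $T_u$ be the subtree below $u$ and let $w_u$ be the length of the branch above $u$. Set $w_{\rm root}=1$. Define
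$$L_q(u)=\sum_{e\in T_u}\ell_e^{\,q},\qquad \Phi_q(T)=\sum_{u\text{ internal}}w_u\Big[\log\big(1+L_1(u)\big)+\sqrt{L_q(u)}\Big].$$
We write $\Lambda=L_1({\rm root})$ for the total length. All proofs are in Supplementary S-1.

**Theorem 1.** *Let $T$ have height at most $h$ and total length at least one. There are constants $C=C(h,\lambda)$ and $c=c(h)\in(0,1)$ such that:*

*(a) $\mathbb E\log|\mathcal C|\le C\,\Phi_2(T)$.*

*(b) With probability at least $1-(1-c)^{\lfloor(\lambda+1)/3\rfloor}$, we have $|\mathcal C|\ge e^{c\Phi_3(T)}$, and $k_0\ge\frac\alpha4e^{c\Phi_3(T)}$ for every balanced phenotype.*

*For Star and Pairs, the inequalities in (b) hold with probability tending to one as $n\to\infty$, for some $c=c(\theta)$.*

The two terms of $\Phi_q$ count two kinds of choice. A mutation above $u$ gives the clade $T_u$ its own path in the graph. Samples with further mutations join this path one after another, and a subgraph can stop after any number of them. This gives the logarithm. It arises from nested mutations, whose genealogy was studied by Hobolth and Wiuf [2009].

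A sample with two mutations slightly more than $k$ bases apart joins the path only briefly. A subgraph can include or avoid disjoint visits of this kind independently, using the paths of other samples to remain connected. This gives the square root, for the same reason that $n$ random intervals contain about $\sqrt n$ disjoint ones [Justicz et al., 1990].

The bounds need not agree for every tree. They do agree when branch lengths are bounded below, and also when nested mutations dominate. To state the latter case, let
$$\Psi=\sum_{u\text{ internal}}w_u\log(1+L_1(u)),\qquad Q=\sum_{e\in T}\ell_e^2 .$$

**Lemma 2.** *For height at most $h$, we have $\Phi_3\ge\Psi$ and $\Phi_2\le C(h)\big(\Psi+\sqrt{\Psi Q}\big)$.*

### 3.2 Four genealogies, four growth rates

**Theorem 2.** *Fix $\theta$, $\lambda$ and, for Beta, the parameter $a$. Then $\mathbb E[\log|\mathcal C|\mid T]$ has the order $r_n$ given in Table 1. For the two coalescents, this means that its ratio to $r_n$ and the inverse ratio are bounded in probability.*

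| Genealogy | Order of the number of mutations | $r_n$ |
|---|---|---|
| Kingman | $\log n$ | $(\log\log n)^2$ |
| Beta | $n^{2-a}$ | $n^{(2-a)^2}$ |
| Star | $n$ | $\sqrt n$ |
| Pairs | $n$ | $n$ |

Table 1: Growth of the logarithm of the number of CCSs of one gene.

The start of a mutation splits at most one class, and its end merges at most two. Thus $M$ mutations give at most $3M+1$ vertices once adjacent vertices with equal patterns are merged. Among the four families, only Pairs makes the count exponential in $M$. Star has as many mutations, up to a constant, and far fewer CCSs.

### 3.3 Long sequences under Kingman's coalescent

The constant in Theorem 1(a) grows with $\lambda$. Under Kingman's coalescent, however, the sequence contains frequent stretches that a subgraph cannot cross without containing every sample. This confines all CCSs except $\mathcal G$ itself.

**Theorem 3.** *For Kingman and every $\eta>0$, there is $C=C(\theta,\eta)$ such that, for all $n,\lambda\ge3$,*
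$$\mathbb P\big(\log|\mathcal C|\le(\log n\lambda)^C\big)\ge1-\eta .$$

## 4 Consequences for power

### 4.1 Setting

We measure the cost that a neutral gene imposes on a discovery elsewhere. Add to $\mathcal G$ an isolated vertex $v_*$ with pattern $\{i:Z_i=1\}$, representing a causal variant. The pairs $(Z_i,Y_i)$ are i.i.d. and independent of the genealogy and its mutations. Each $Z_i$ is a fair bit, and the phenotype $Y_i$ equals $Z_i$ with probability $1/2+\delta$. The effect $\delta\in(0,1/2]$ may depend on $n$. There is no confounding, and every CCS of $\mathcal G$ is null.

The *power* is $\mathbb P(p(v_*)\le\alpha/k_0)$, with $k_0$ computed on the enlarged graph. The parameters $\theta$, $a$ and $\alpha$ are fixed.

### 4.2 The detection boundary of Tarone's correction

**Theorem 4.** *In parts (a)–(c), let $\lambda$ be fixed and $n\to\infty$.*

*(a) In all four families, the power tends to one if $n\delta^2/r_n\to\infty$.*

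*(b) For Star and Pairs, there is $c>0$ such that the power tends to zero if $n\delta^2\le c\,r_n$.*

*(c) For Kingman and Beta, if $n\delta^2=o(r_n)$, the upper limit of the power is at most a number $\varepsilon(\lambda)$ that tends to zero as $\lambda\to\infty$.*

*(d) For Kingman, let $\lambda\ge3$ vary with $\log\lambda=n^{o(1)}$. The power tends to one if $\delta\ge n^{-1/2+\epsilon}$ for some fixed $\epsilon>0$.*

For comparison, with $\lambda$ fixed, a Bonferroni correction over the distinct $k$-mer patterns detects $v_*$ in all four families once $n\delta^2/\log n\to\infty$. Testing all CCSs thus costs little under Kingman's coalescent. It moves the boundary to $\delta\asymp n^{-1/4}$ on Star. On Pairs, the power against a small fixed effect tends to zero as more genomes are sequenced.

### 4.3 When a better threshold helps

**Theorem 5.** *Fix $\lambda$. There are $c,C>0$ such that, with probability tending to one:*

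*(a) for Star, every CCS of $\mathcal G$ has $p(\mathcal S)\ge e^{-C\log^2n}$;*

*(b) for Pairs, some CCS of $\mathcal G$ has $p(\mathcal S)\le e^{-cn}$.*

On Star, rejecting below $e^{-C\log^2n}$ has vanishing FWER and detects $v_*$ once $\delta\sqrt n/\log n\to\infty$. Tarone's threshold is $e^{-\Theta(\sqrt n)}$ because it counts many strongly correlated tests separately.

On Pairs with a sufficiently small fixed $\delta$, some null CCS has a smaller p-value than $v_*$ with probability tending to one. Any common threshold that reports $v_*$, however it is calibrated, then also makes a false discovery.

## 5 Discussion

In this model, the number of CCSs depends on how mutations are arranged on the genealogy, and not just on how many there are. In all four families, discarding non-testable hypotheses leaves the order of the logarithm unchanged. The results support testing all CCSs when the genealogy resembles Kingman's coalescent. For star-like samples, they suggest calibration by permutation [Westfall and Young, 1993]. For samples with many deep and internally diverse clades, they suggest restricting or weighting the subgraphs. Our causal variant is monomorphic, so these costs should be set against the gains that CALDERA offers for polymorphic causal genes.

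The model lets $k$ grow before $n$. It excludes recurrent mutations, repeats, indels and recombination, and its constants are not numerical predictions for $k=31$. We have not treated stratified tests or truncated explorations. The exact order for trees on which $\Phi_2$ and $\Phi_3$ differ remains open, as does the sharp dependence on $\lambda$.

## S-1 Proofs

We use two standard tools. By the Mecke formula [Last and Penrose, 2017], an expected sum over tuples of distinct Poisson points equals the integral, over their locations, of the expectation with those points added. The Paley–Zygmund inequality states that $\mathbb P(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$.

The *label* of a sample at a position is the lowest active mutation on its lineage, or $\circ$ if there is none. We regard $\circ$ as always active and as lying above all mutations. Two samples share a vertex exactly when they share a label. The vertices containing a given sample form its *path*. The vertices with label $m$ form the *track* of $m$, which has at most one vertex per cell.

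While $m$ is active, a sample enters its track only when a lower mutation carried by that sample ends. It leaves only when such a mutation starts. Vertices of one track in consecutive cells therefore have nested patterns and are adjacent.

### S-1.1 Lemma 1: the limit of long k-mers

Place a mutation starting at $s$ at site $\lceil(s+1)k\rceil$, and let it add a uniform nonzero element of $\mathbb Z/4\mathbb Z$ to the letter there. It affects the $j$th $k$-mer exactly when $(j-1)/k\in[s,s+1)$. With probability tending to one, all starts, all ends, and the points $0,\lambda$ are more than $3/k$ apart.

Given the mutations, two $(k-1)$-mers at different positions agree with probability $4^{-(k-1)}$, since the root sequence is uniform. There are $O(k^2)$ such pairs, so with probability tending to one none agree.

On these events, $k$-mers correspond to pairs of a position and a class. At most one mutation starts or ends between consecutive positions. Two $k$-mers at such positions therefore overlap exactly when their classes intersect. Contracting the paths of constant pattern within each cell gives $\mathcal G$. A CCS contains all or none of each such path, so contraction preserves the CCSs and their patterns. ∎

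### S-1.2 Theorem 1(a): encoding a CCS

For a mutation $m$, let $u(m)$ be the lower node of its branch. Let $K_m$ be the number of mutations in $T_{u(m)}$, and $R_m$ the number of other mutations on its branch. For $\circ$, set $u(\circ)={\rm root}$, $R_\circ=0$ and $K_\circ=M$, the total number of mutations. Call a label $m$ *principal* if $m=\circ$ or $K_m\ge1$.

**Reduction to principal tracks.** Suppose that $T_u$ has no mutation, where $u$ is a non-root node or a leaf. All leaves of $T_u$ follow one path. A *bubble* is a maximal part of this path whose labels lie on the branch above $u$. Every vertex with a non-principal label lies in a bubble, and there are at most $M$ bubbles.

All vertices of a bubble have the same pattern. Its outside neighbours are the preceding and following vertices of the path, which have principal labels and contain that pattern. Hence a CCS that is not a single bubble contains a bubble if and only if it contains one of its neighbours. Such a CCS is determined by its intersections with the principal tracks.

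**Encoding one track.** Fix a principal label $m$. A *visit* is a nonempty open subinterval of $[0,\lambda]$ from the end of one mutation to the start of another, where both lie below $m$ on a common lineage. Let $F_m$ be the number of families of pairwise disjoint visits, including the empty family.

A *segment* is a maximal interval of cells in which the track has a vertex. Given a CCS $\mathcal S$, a *run* is a maximal interval of cells in which $\mathcal S$ contains that vertex. Let $t$ be the right endpoint of a run other than the last.

- Suppose that $t$ does not end a segment. The next vertex of the track is an outside neighbour of $\mathcal S$, so it contains a sample $i\notin\mathcal I(\mathcal S)$. This sample enters the track at $t$ and must leave by the start of the next run. Thus $t$ is the left endpoint of a visit lying between the two runs.
- Suppose that $t$ ends a segment other than the first. A sample in the last vertex of this segment entered the track within the segment and leaves at $t$. Thus $t$ is the right endpoint of a visit lying in the segment.

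Within each case, the visits obtained from different runs are disjoint. At most two right endpoints remain. Each of these is a start or end of a mutation below $m$, or the last position at which $m$ is active. There are consequently at most $(2K_m+2R_m+2)^2F_m^2$ possible sets of right endpoints. Left endpoints are symmetric, and the two sets determine the runs. Absorbing the single bubbles in a factor two gives
$$|\mathcal C|\le2\prod_{m\text{ principal}}(2K_m+2R_m+2)^4F_m^4.\tag{1}$$

**Counting disjoint visits.** We split the visits into three kinds.

First, the two mutations may lie on different branches. In a disjoint family, each mutation $m'$ supplies at most one left and one right endpoint. When it is the upper mutation, it has at most $K_{m'}$ possible partners. This gives at most $\prod_{m'\text{ below }m}(1+K_{m'})^2$ families.

Second, both may lie on the branch of $m$. There are at most $R_m^2$ such visits.

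Third, both may lie on one branch of $T_{u(m)}$. Let $\mathcal J_m$ be the set of these visits. Disjoint visits have total length at most $\lambda$, so for every $z>0$ the number of disjoint families is at most $e^{z\lambda}\prod_{J\in\mathcal J_m}(1+e^{-z|J|})$. Take $z=\sqrt{L_2(u(m))}$, and put $G_m=z\lambda+\sum_{J\in\mathcal J_m}e^{-z|J|}$. Altogether,
$$\log F_m\le2\sum_{m'\text{ below }m}\log(1+K_{m'})+R_m^2+G_m .$$

**Taking expectations.** Let $H_m$ count the mutations above $m$. Since principal mutations have $K_m\ge1$, (1) yields
$$\log|\mathcal C|\le C\log(2+M)+C\sum_{m\ne\circ}(1+R_m^2+H_m)\log(1+K_m)+4\sum_{m\text{ principal}}G_m .$$
Mutations on branches leading to leaves contribute nothing to the sums. The branch above a non-root internal node $u$ carries $(\lambda+1)w_u$ mutations on average. For a mutation $m$ added there, $R_m$ and $H_m$ are Poisson with means at most $(\lambda+1)h$, and are independent of $K_m$. Jensen's inequality gives $\mathbb E\log(1+K_m)\le(\lambda+1)\log(1+L_1(u))$. Also,
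$$\mathbb EG_m\le z\lambda+\sum_{e\in T_u}\ell_e^2(\lambda+1)\int_0^\infty e^{-zy}\,dy=(2\lambda+1)\sqrt{L_2(u)} .$$
The last bound also holds for $\circ$, and $\mathbb E\log(2+M)\le C\log(1+\Lambda)$ because $\Lambda\ge1$. The Mecke formula now gives $\mathbb E\log|\mathcal C|\le C\Phi_2$. ∎

### S-1.3 Theorem 1(b): constructing many testable CCSs

Assume $h\ge1$. Constants here depend only on $h$. We work on positions $[0,2]$ and count only mutations starting in $(-1,2)$, since no others are active there. A lineage has no such mutation with probability at least $e^{-3h}$.

A *system* is a collection of disjoint ordered lists $\mathcal W_1,\dots,\mathcal W_q$ of samples with the following property. For every choice of a possibly empty prefix of each list, some connected set has a pattern whose listed samples are exactly these prefixes. Its *size* is $N=\prod_j(1+|\mathcal W_j|)$. Taking closures gives $N$ distinct CCSs.

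For a non-root internal node $u$, let $E_u$ be the event that there is exactly one mutation between the root and $u$, that it lies on the branch above $u$, and that it starts in $(1/4,1/2)$. Call it $m_u$. It is active throughout $[1/2,5/4]$, and $\mathbb P(E_u)\ge w_ue^{-3h}/4$. For the root, let $E_u$ be the sure event and $m_u=\circ$.

The *type* of a leaf of $T_u$ is the set of mutations it carries within $T_u$. We give two constructions, both valid on $E_u$. They use initial parts of sample paths, which we call *arms*. Every arm begins at the vertex with label $\circ$ in the first cell, and we always include this vertex.

**Construction I.** If no leaf has empty type, set $X_u=0$. Otherwise, let $X_u$ count the mutations $m'$ in $T_u$ that start in $(-1/2,0)$ and for which some leaf has type $\{m'\}$. List one such leaf for each $m'$, in the order in which these mutations end.

As the arm, take the path of a leaf of empty type over $[0,\tau]$, where $1/2\le\tau\le1$. A listed leaf has label $m'$ until $m'$ ends, and then has label $m_u$. It belongs to the pattern of the arm exactly when $m'$ ends before $\tau$. Varying $\tau$ gives every prefix, so we have a system of size $1+X_u$.

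For each point of $T_u$, choose a leaf below it and a leaf under a different child of $u$. Requiring no other mutation on these two lineages gives $\mathbb EX_u\ge\frac12e^{-6h}L_1(u)$. Since $X_u$ is at most a Poisson variable of mean $L_1(u)/2$, we have $\mathbb EX_u^2\le L_1(u)+L_1(u)^2$. By Paley–Zygmund,
$$\mathbb P\big(X_u\ge\max(1,cL_1(u))\big)\ge c\min(1,L_1(u)).\tag{2}$$

**Construction II.** Suppose that $L_3(u)\ge4h^3$. Divide $(1,5/4)$ into $b=\lceil\sqrt{L_3(u)}\rceil$ equal slots, and each slot into thirds of length $d=1/(12b)$.

- A *connector* of a slot is a leaf whose type is one mutation, ending in the first third.
- A *visitor* is a leaf whose type is three mutations on one branch: one starts in $(-1/2,0)$, one ends in the middle third, and one starts in the last third.

A slot is *good* if it has both. For each good slot, list one visitor by itself, and take as an arm the path of one connector up to the end of the slot.

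On $[0,5/4]$, a visitor is labelled by one of its three mutations, except during an interval inside its slot, when its label is $m_u$. No connector carries one of these three mutations, because their positions exclude this. After position $1$, an arm has label $m_u$ only within its own slot, and it has this label throughout the last two thirds. Each arm therefore contains its own listed visitor and no other. Any subset of the arms may be used, so each good slot doubles the size of the system.

We claim that each slot is good with probability at least $c$. Write $L_q=L_q(u)$. Let $U$ count the mutations in $T_u$ with the position required of a connector. Let $V$ count the triples on one branch with the positions required of a visitor. These variables are independent, since they involve disjoint intervals of starts.

We have $\mathbb EV=L_3d^2/2\asymp1$. Each branch contributes a product of three independent Poisson variables with means at most $h$, so $\mathbb EV^2\le(\mathbb EV)^2+(1+h)^3\mathbb EV$. The variable $U$ is Poisson with mean $L_1d\ge L_3d/h^2\ge c$. Hence $\mathbb E(UV)^2\le C(\mathbb EU\,\mathbb EV)^2$.

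Let $\Gamma\le UV$ count the pairs of such a mutation and such a triple that are both types of leaves. The branches with more than $L_1/2$ of length below them lie on one lineage, and contribute at most $h^3\le L_3/4$ to $L_3$. For any other branch $e$, the branches sharing no lineage with $e$ have total length at least $L_1/2-h\ge L_1/4$, since $L_1\ge L_3/h^2\ge4h$. Place the triple on $e$ and the single mutation on one of those branches. Requiring no other mutation on one lineage through each gives
$$\mathbb E\Gamma\ge\tfrac3{16}e^{-6h}\,\mathbb EU\,\mathbb EV .$$
Paley–Zygmund proves the claim. As there are only $b$ slots, it follows that
$$\mathbb P(\text{at least }cb\text{ slots are good})\ge c.\tag{3}$$

**Combining clades.** Put $f_u=\log(1+L_1(u))+\sqrt{L_3(u)}$ and $g_u=\max(1,f_u)$. Use Construction II if $L_3(u)\ge4h^3$ and the square root is the larger term of $f_u$. Otherwise use Construction I.

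By (2) and (3), there is an event $B_u$ of probability at least $c\min(1,L_1(u))$ such that, on $E_u\cap B_u$, the construction has size at least $e^{cg_u}$. The event $B_u$ depends only on the mutations in $T_u$, and requires at least one. Considering $L_1(u)\le1$ and $L_1(u)>1$ separately shows that $g_u\min(1,L_1(u))\asymp f_u$.

The non-root nodes for which $E_u$ occurs have disjoint subtrees. Their arms have label $\circ$ only before position $1/2$, where no listed sample has that label. Their other labels are carried only within their own clades. The lists of all non-root nodes satisfying $E_u\cap B_u$ therefore form a single system, with
$$\log N\ge c\,\Xi,\qquad \Xi=\sum_{u\ne{\rm root}}g_u\mathbf 1_{E_u\cap B_u}.$$

Let $\Phi'=\Phi_3-f_{\rm root}$. Then $\mathbb E\Xi\ge c\Phi'$. Two of the events in this sum are disjoint if one node lies above the other. Otherwise, their joint probability is at most the product of the two quantities $3w_u\min(1,L_1(u))$, since they require mutations on four disjoint parts of $T$. As $g_u\le g_{\rm root}$,
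$$\mathbb E\Xi^2\le g_{\rm root}\,\mathbb E\Xi+C\Phi'^2 .$$
Moreover, $g_{\rm root}\asymp f_{\rm root}$ because $\Lambda\ge1$. If $\Phi'\ge f_{\rm root}$, Paley–Zygmund gives $\log N\ge c\Phi_3$ with probability at least $c$. If $\Phi'<f_{\rm root}$, the construction at the root alone gives the same conclusion.

Translating positions by multiples of three gives $\lfloor(\lambda+1)/3\rfloor$ independent attempts. This proves the bound on $|\mathcal C|$.

**Testability.** We show that a system of size $N$ forces $k_0\ge\frac\alpha4N^{1/20}$ for every balanced phenotype. Let $X=\sum_j|\mathcal W_j|\ge\log_2N$. The claim is trivial if $X\le4$.

Otherwise, choose the prefixes independently and uniformly. Their total length has mean $X/2$ and variance at most $X(X+2)/12$. By Chebyshev's inequality, it lies in $[X/10,9X/10]$ with probability at least $1/4$. Thus at least $N/4$ CCSs contain at least $X/10$ samples and omit at least $X/10$ samples.

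Suppose that the smaller of a pattern and its complement has $x$ elements. The table placing all of them in the larger phenotype class is feasible and extreme, and has probability at most $(2/3)^x$. Our $N/4$ CCSs consequently satisfy
$$p^\star\le2(2/3)^{X/10}\le2N^{-1/20}.$$
If $\kappa<\frac\alpha4N^{1/20}$, they are all testable at level $\alpha/\kappa$, and there are more than $\kappa$ of them. This proves the claim, which remains true if an isolated vertex is added.

**Star and Pairs.** For Pairs, use Construction I at each child of the root. These $n/2$ attempts succeed independently with a fixed positive probability, and the law of large numbers applies.

For Star, use Construction II at the root. A leaf is a connector of a given slot with probability $\asymp n^{-1/2}$, so all $b\asymp\sqrt n$ slots have connectors with probability tending to one. A leaf is a visitor of at most one slot, and of a given slot with probability $\asymp1/n$. The events that different slots have visitors thus have probability bounded below and are negatively correlated. By Chebyshev's inequality, at least $c\sqrt n$ slots are good with probability tending to one. ∎

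### S-1.4 Lemma 2 and Theorem 2: evaluating the bounds

**Proof of Lemma 2.** The first inequality is immediate. If $L_1(u)<1$, then $\sqrt{L_2(u)}\le L_1(u)\le\log_2(1+L_1(u))$. The remaining nodes satisfy $\sum w_u\le\Psi/\log2$ and $\sum w_uL_2(u)\le(1+h)Q$. Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 2.** For Star and Pairs, direct substitution gives $\Phi_2\asymp\Phi_3\asymp r_n$.

For the coalescents, it suffices to prove that, in probability, the height is bounded, $\Lambda\to\infty$, $Q=o(r_n)$ and $\Psi\asymp r_n$. We can then apply Theorem 1 and Lemma 2 conditionally on $T$. Scaling changes these quantities by bounded factors, so take $\theta=1$. Treat Kingman as $a=2$, and put $\beta=1/(a-1)$. Let $\mu_n=n^{2-a}$ for $a<2$, and $\mu_n=\log n$ for $a=2$.

Among $b$ blocks, each set of $j\ge2$ merges at rate $\int x^{j-2}(1-x)^{b-j}\nu(dx)$. Here $\nu$ is the Beta$(2-a,a)$ law, or the point mass at zero if $a=2$. The total merger rate is at least $\binom b2\int(1-x)^{b-2}\nu(dx)\ge cb^a$. Each value of the block count $N_t$ is visited at most once. Hence, for $f\ge0$,
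$$\mathbb E\int_0^\infty f(N_t)\mathbf 1_{N_t\ge2}\,dt\le C\sum_{b=2}^nf(b)\,b^{-a}.\tag{4}$$

**Upper bounds.** Taking $f(b)=1$ and $f(b)=b$ shows that the mean height is bounded and that $\mathbb E\Lambda\le C\mu_n$.

The quantity $Q/2$ is the time integral of the sum, over current blocks, of the time remaining until each next merges. Given $N_t=b\ge2$, this sum is at most the length of the remaining tree, whose mean is at most $C\mu_b$. Therefore $\mathbb EQ\le C\sum_{b\le n}\mu_bb^{-a}$. This is bounded for $a=2$, and is $O(n^{3-2a}+\log n)$ otherwise. Since $(2-a)^2=3-2a+(a-1)^2$, it is $o(r_n)$ in both cases.

The subtrees below the blocks present at one time are disjoint. On the event $\Lambda\le A\mu_n$, concavity gives
$$\Psi\le\log(1+A\mu_n)+\int N_t\log(1+A\mu_n/N_t)\mathbf 1_{N_t\ge2}\,dt .$$
By (4), the mean of the integral is at most $C\sum_bb^{1-a}\log(1+A\mu_n/b)$. Splitting at $b=\mu_n$ bounds this by $C(A)\mu_n^{2-a}$ for $a<2$, and by $C(A)\log^2\mu_n$ for $a=2$. Thus $\Psi/r_n$ is bounded in probability.

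**Two tools for the lower bound.** Fix $\eta>0$. The first tool is the existence of a constant $A$ with the following property.

(∗) Give the initial blocks nonnegative weights of total $W$. For each initial block and each $t>0$, with probability at least $1-\eta$, the other initial blocks that have joined it by time $t$ weigh at most $AWt^\beta$.

To prove this, embed the process in the infinite coalescent. Let $\xi$ be the asymptotic frequency, at time $t$, of the block containing the chosen one. By the paintbox representation [Kingman, 1982], given $\xi$, the other initial blocks belong to it independently with probability $\xi$. A given block among $b$ merges at rate at most $\int\min(b,1/x)\nu(dx)\le Cb^{a-1}$. Hence
$$1-\mathbb E(1-\xi)^j\le Ct(j+1)^{a-1}.$$
Taking $j=\lceil1/x\rceil$ gives $\mathbb P(\xi>x)\le Ctx^{1-a}$ for $0<x<1$. So $\xi/t^\beta$ is bounded in probability, uniformly in $t$. Markov's inequality, conditionally on $\xi$, proves (∗).

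The second tool is another use of Markov's inequality.

(∗∗) Suppose that events indexed by a finite measure space each have probability at least $1-\eta$. With probability at least $1-2\eta$, those that occur carry at least half of the measure.

**Length near the leaves.** Let $s=n^{1-a}$ for $a<2$, and $s=n^{-2/3}$ for $a=2$. For large $n$, we have $1+Ans^\beta\le1/s<n$. Call a block at time $s$ *small* if it has at most $1/s$ samples. Give it a weight equal to the length of its genealogy during $[0,s]$, which is at most one. Give all other blocks weight zero.

If $B_i(t)$ is the block of sample $i$, the total weight is
$$W=\sum_i\int_0^s\frac{\mathbf 1\{B_i(s)\text{ is small}\}}{|B_i(t)|}\,dt .$$
By (∗), for each $(i,t)$, with probability at least $1-2\eta$ the block $B_i(s)$ is small and $|B_i(t)|\le1+Ant^\beta$. By (∗∗), with probability at least $1-4\eta$,
$$\Lambda\ge W\ge\frac12\int_0^s\frac{n\,dt}{1+Ant^\beta}\ge c\mu_n .$$

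**Spreading this length among clades.** Condition on the process up to time $s$, and suppose that $W\ge c\mu_n$. Let weights add when blocks merge. Write $\omega_j$ for the weight of block $j$ at time $s$, and $\omega_j(t)$ for the weight of the block containing it at time $s+t$. By (∗), $\omega_j(t)\le1+AWt^\beta$ with probability at least $1-\eta$.

The function $\varphi(x)=\log(1+x)/x$ is decreasing. By (∗∗), with probability at least $1-2\eta$,
$$\int_0^1\sum_{B\text{ at time }s+t}\log(1+{\rm weight}(B))\,dt=\int_0^1\sum_{j:\,\omega_j>0}\omega_j\varphi(\omega_j(t))\,dt\ge\frac W2\int_0^1\varphi(1+AWt^\beta)\,dt .$$
For $a<2$, restricting to $t\le W^{-1/\beta}$ bounds the right side below by $cW^{2-a}$. For $a=2$, it equals $\frac1{2A}\int_1^{1+AW}\varphi(x)\,dx\ge c\log^2W$. Both are at least $cr_n$.

A block at distance $y$ above a node $u$ has weight at most $L_1(u)+y$, where $L_1=0$ at leaves. Its summand on the left is at most $\log(1+L_1(u))+y$. Times after the root contribute at most $\log(1+\Lambda)$. The left side is therefore at most $\Psi+Q/2$. Since $Q=o(r_n)$ in probability and $\eta$ is arbitrary, $r_n/\Psi$ is bounded in probability. ∎

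### S-1.5 Theorem 3: barriers along the sequence

Constants here depend on $\theta$ and $\eta$. Choose $\Lambda_0=C\log n\ge1$ such that $\mathbb P(\Lambda>\Lambda_0)\le\eta/4$. Let $T'$ be the set of points of $T$ with more than $1/(50\Lambda_0)$ of length below them.

If $\Lambda\le\Lambda_0$, at most $\min(N_t,50\Lambda_0^2)$ points at time $t$ belong to $T'$. By (4) and Markov's inequality, with probability at least $1-\eta/2$ we have both $\Lambda\le\Lambda_0$ and ${\rm length}(T')\le C\log(2\Lambda_0)$. Fix such a tree.

Divide $(-1,\lambda)$ into windows of length five and a remainder. A window is a *barrier* if no lineage carries two mutations starting in it. No mutation of the window falls on $T'$ with probability $e^{-5\,{\rm length}(T')}$. Independently, the number of its pairs of mutations outside $T'$ on a common lineage has mean at most $25\Lambda_0/(50\Lambda_0)=1/2$. The windows are thus barriers independently, each with probability at least $(\log n)^{-C}$.

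Let $(t-1,t+4)$ be a barrier. Suppose that a CCS meets the cells of both $t$ and $t+4$. It then contains a path between these cells that stays between them. In this range, a track other than that of $\circ$ is adjacent only to the track of $\circ$, and has length at most one. So the path has label $\circ$ at a position in $[t,t+1]$, and again at one in $[t+3,t+4]$.

Each sample carries at most one mutation from the window, so it has label $\circ$ at one of these two positions. The CCS thus contains every sample and, being closed, is all of $\mathcal G$. Every other CCS lies in the stretch spanned by two consecutive barriers, where we count the ends of the sequence as barriers.

Put $y=\log n\lambda$. By a union bound and the Poisson tail bound, for large $C'$ the following holds with probability at least $1-\eta/2$: any $\lceil y^{C'}\rceil$ consecutive windows include a barrier, and no window or remainder has more than $y^{C'}$ mutations. A stretch affected by $M'$ mutations has at most $(2M'+1)(M'+1)$ vertices. There are at most $\lambda+1$ stretches, so $|\mathcal C|\le1+(\lambda+1)2^{y^{C''}}$ for a constant $C''$. ∎

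### S-1.6 Theorem 4: power

For a pattern $I$, put $\Delta(I)=\sum_{i\in I}(Y_i-\bar Y)$. The inequality of Hoeffding [1963] for sampling without replacement gives
$$p\le2\exp(-2\Delta(I)^2/n).\tag{5}$$
For $v_*$, we have $\Delta=n\delta/2+O_{\mathbb P}(\sqrt n)$. Hence, if $n\delta^2\to\infty$, then $p(v_*)\le e^{-n\delta^2/4}$ with probability tending to one.

Since $k_0\le|\mathcal C|+1$, part (a) follows from Theorem 2 and Markov's inequality, and part (d) follows from Theorem 3. The same estimate proves the detection claims for Bonferroni's correction in Section 4.2 and for the threshold in Section 4.3.

Conversely, $p(v_*)$ is a valid p-value when $\delta=0$. The likelihood ratio of the pairs $(Z_i,Y_i)$ with respect to that law has second moment $(1+4\delta^2)^n$. By Cauchy–Schwarz, for every deterministic $t>0$,
$$\mathbb P(p(v_*)\le t)\le\sqrt t\,e^{2n\delta^2}.\tag{6}$$
For every $c'>0$, the power is therefore at most
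$$\mathbb P\big(k_0<\tfrac\alpha4e^{c'r_n}\big)+2e^{2n\delta^2-c'r_n/2}.$$
The phenotype is balanced with probability tending to one, so the last assertion of Theorem 1 proves (b).

For (c), fix $\eta>0$. By S-1.4, there are $h$ and $c''$, independent of $\lambda$, such that for large $n$ the tree has height at most $h$, $\Lambda\ge1$ and $\Phi_3\ge c''r_n$ with probability at least $1-\eta$. Theorem 1(b) bounds the upper limit of the power by $\eta+(1-c(h))^{\lfloor(\lambda+1)/3\rfloor}$. Let $\varepsilon(\lambda)$ be the infimum of this expression over $\eta$. ∎

### S-1.7 Theorem 5: the smallest null p-value

The signs $\sigma_i=2Y_i-1$ are independent, uniform, and independent of $\mathcal G$. The phenotype is balanced with probability tending to one.

**Star.** Let $U_i\subseteq[0,\lambda]$ be the set of positions at which sample $i$ has no active mutation. These sets are i.i.d. Every vertex with a label other than $\circ$ contains a single sample. A CCS avoiding the track of $\circ$ therefore has a singleton pattern, and its p-value is at least $1/3$ for a balanced phenotype. Every other CCS has a pattern of the form
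$$I(P)=\{i:U_i\cap P\ne\emptyset\},\qquad\emptyset\ne P\subseteq[0,\lambda].$$
Both $U_i=[0,\lambda]$ and $U_i=\emptyset$ have positive probability. With probability tending to one, all these patterns thus satisfy $cn\le|I(P)|\le(1-c)n$.

We bound their deviations by chaining with brackets, as in Dudley [1978]. For $0\le j\le J=\lfloor\log_2\sqrt n\rfloor$, divide $[0,\lambda]$ into $2^j$ closed boxes of length $d_j=\lambda2^{-j}$. Given a set of marked boxes, let $I_j^+$ be the set of samples for which $U_i$ meets a marked box. Let $I_j^-$ be the set for which $U_i$ contains one. Marking the boxes that meet $P$ gives
$$I_j^-\subseteq I(P)\subseteq I_j^+,\qquad I_{j+1}^+\subseteq I_j^+ .$$

Fix a marking. If $i\in I_j^+\setminus I_j^-$, some component $[x,y]$ of $U_i$ meets a marked box but contains none. One of its endpoints then lies in a marked box. The other lies before the far end of the next marked box in that direction, if there is one. The region of such pairs $(x,y)$ has area at most $4\lambda d_j$, because for each direction the ranges allowed for the second endpoint cover $[0,\lambda]$ at most twice.

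An interior component requires mutations starting at $x-1$ and at $y$, so interior components have intensity at most $\theta^2$. A component of this kind touching $0$ must end in the first marked box, and one touching $\lambda$ must begin in the last. Consequently,
$$\mathbb P(i\in I_j^+\setminus I_j^-)\le(4\lambda\theta^2+2\theta)\,d_j .$$

There are $2^{2^j}$ markings at level $j$, and $n2^{-j}\ge\max(2^j,\sqrt n)$. By Chernoff's inequality and a union bound, with probability tending to one, $|I_j^+\setminus I_j^-|\le Cn2^{-j}$ for all levels and markings. Condition on sets $U_i$ with this property.

As $P$ varies, there are at most $2^{2^{j+1}}$ sets $I_j^+\setminus I_{j+1}^+$, each of size at most $Cn2^{-j}$. By Hoeffding's inequality and a union bound, with probability tending to one, the sum of the $\sigma_i$ over each of them has absolute value at most $C\sqrt{n2^{-j}(2^j+\log n)}$. The set $I_0^+$ does not depend on $P$, and $|I_J^+\setminus I(P)|\le C\sqrt n$. Summing over levels gives, with probability tending to one,
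$$\sup_P\Big|\sum_{i\in I(P)}\sigma_i\Big|\le C\sqrt n\log n .$$

Now $2\Delta(I)=\sum_{i\in I}\sigma_i-\frac{|I|}n\sum_i\sigma_i$, and all margins are of order $n$. Pearson's statistic therefore satisfies $\chi^2\le C\log^2n$ for all these patterns. Let $H$ be the binary entropy and ${\rm MI}$ the empirical mutual information of the table. The bounds $e^{mH(j/m)}/(m+1)\le\binom mj\le e^{mH(j/m)}$ show that the observed table has hypergeometric probability at least $(n+1)^{-2}e^{-n\,{\rm MI}}$. Finally, $n\,{\rm MI}\le\chi^2$, and the p-value is at least the probability of the observed table. This proves (a).

**Pairs.** With probability tending to one, Construction I succeeds at $q\ge cn$ children of the root. Let $I_0$ be the pattern obtained by stopping all their arms at $1/2$. Extending one arm to position $1$ adds its listed leaf and no other sample. Hence $I_0\cup D$ is the pattern of a CCS for every subset $D$ of the $q$ listed leaves.

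Take $D$ to be first the listed leaves with phenotype one, and then those with phenotype zero. For a balanced phenotype, the two values of $\Delta$ differ by $\sum_{i\text{ listed}}|Y_i-\bar Y|\ge q/3$. One of them has absolute value at least $q/6$, and (5) proves (b). For sufficiently small fixed $\delta$, (6) shows that $p(v_*)>e^{-cn}$ with probability tending to one, which gives the last claim of Section 4.3. ∎
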